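# Signal strength thresholds for the oracle properties of group exponential penalized estimation in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sekino, Oda and Wakaki proved that least squares with the group exponential (GEXP) penalty has a local minimizer with the oracle properties. We determine how strong the signal must be for all local minimizers to have them. We assume normal errors, a well-conditioned design with $k$ explanatory variables of which $k_0\le 2k/3$ are true, and divergence of $k$ or of the effective rank of the error covariance.

For $p$ independent responses of unit variance, put $L=\frac12\log\{k_0(p+\log k)\}$. The nonzero coefficient rows must exceed the noise level $\sqrt{(p+\log k)/n}$ by a factor of order $L$ if the objective function is convex, and of order $L/\log L$ if it is unrestricted. A constant factor suffices for the group MCP. The lower bounds cover every data-dependent choice of a concave penalty with positive log-convex derivative. The GEXP penalty attains them with tuning that depends on population quantities.

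The leading constant is found for every such design in the convex case. In the unrestricted case it is found when the effective rank is of larger order than $k$. We also construct an asymptotically orthogonal design on which, as $k_0\to\infty$, variable selection alone has the same thresholds with $L$ replaced by $\frac12\log k_0$.

**Keywords:** Multivariate linear regression; Group exponential penalty; Oracle properties; Variable selection; Local minimizer; Lower bound

## 1 Introduction

Multivariate linear regression relates $p$ response variables to $k$ explanatory variables, observed on $n$ individuals, through the model

$$Y=X\Theta^*+\mathcal E\Sigma^{1/2}.\tag{1}$$

Here $X$ is a nonrandom $n\times k$ matrix, $\Theta^*$ is a $k\times p$ coefficient matrix, $\Sigma$ is positive definite, and $\mathcal E$ is an $n\times p$ matrix of standardized errors. Let $A$ index the nonzero rows of $\Theta^*$, let $k_0=\#(A)$, and let $\rho$ be a lower bound for the norms of these rows. An estimator has the oracle properties [5] if it selects $A$ consistently and has the same normal limit as least squares computed with knowledge of $A$.

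Two families of concave penalties are used for this purpose. The first, which includes SCAD [5] and MCP [14], is constant away from the origin. These penalties can reproduce the oracle estimator once $\rho$ is a constant multiple of the noise level, even with a convex objective function [7, 14]. Loh and Wainwright [9] proved this for every stationary point, without an incoherence condition on the design.

The second family consists of smooth, strictly increasing surrogates of the $\ell_0$ penalty. It includes the logarithmic [3], SICA [10], SELO [4] and exponential [2, 12] penalties, and more generally the Bernstein penalties [16]. Its theory consists mainly of sufficient conditions for the existence of one good local minimizer [4, 10, 12]. The corresponding result in [9] assumes incoherence. Eigenvalue conditions that give convexity remain the usual way to exclude other minimizers; see [13] for a recent example. Lower bounds through bad local minimizers were proved in [15], but they concern prediction, and the loss arises from poor conditioning.

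Sekino, Oda and Wakaki [11] studied the GEXP penalty in model (1). Under moment assumptions, they showed that some local minimizer has the oracle properties. They computed the estimator under a convexity condition and found it comparable to group SCAD and group MCP. Their tuning conditions (F) and (G) together force $\rho\ge c\sqrt{pk/n}\,\log(pk)$ for some $c>0$. This raises the question of whether the logarithm can be removed by better tuning or by another smooth penalty.

We answer this question for normal errors, under conditions (A1)–(A3) of section 3. There are two main contributions.

- Among concave penalties with positive log-convex derivative, the logarithm is necessary when the objective function is convex. Without convexity, it can be reduced by an iterated logarithm and no more, if all local minimizers are to have the oracle properties. These lower bounds hold on every admissible design, and the GEXP penalty attains their order. It is therefore optimal in its class, but strictly weaker than the group MCP.
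- On a suitable asymptotically orthogonal design with $k_0\to\infty$, a logarithmic loss already occurs in variable selection. Refitting the selected model cannot remove it.

Section 2 defines the penalties and the oracle properties. Section 3 states the thresholds. Section 4 converts them into limits on the number of responses, and section 5 concludes. All proofs are in the appendices.

## 2 Estimation methods with smooth group penalties

### 2.1 Penalties with log-convex derivative

Write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\theta_j$ for the $j$-th row vector of $\Theta$. We consider the objective function

$$Q(\Theta)=\frac1{2n}\|Y-X\Theta\|^2+\sum_{j=1}^k\Psi(\|\theta_j\|),\qquad \Psi(x)=\int_0^x\psi(y)\,dy.\tag{2}$$

Let $\mathcal P$ be the class of penalties for which $\psi:[0,\infty)\to(0,\infty)$ is continuous, nonincreasing, continuously differentiable on $(0,\infty)$, and log-convex. It contains the logarithmic, SICA and SELO penalties. Since completely monotone functions are log-convex, it contains every nonzero Bernstein penalty with finite slope at the origin. The GEXP penalty is

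$$\Psi(x)=\lambda(1-e^{-x/a}),\qquad \psi(x)=\lambda a^{-1}e^{-x/a},$$

so it is the boundary case in which $\log\psi$ is affine.

A *rule* is a measurable choice of $\Psi\in\mathcal P$ as a function of the data. For example, tuning $(\lambda,a)$ by the EGCV criterion as in [11] is a rule. A rule is *convex* if $Q$ is always convex. It is *rowwise convex* if $Q$ is always convex in each $\theta_j$ separately, as assumed by the coordinate descent algorithm in [11].

### 2.2 Oracle properties of all local minimizers

Put $G=n^{-1}X'X$ and $F(\Theta)=n^{-1}X'(Y-X\Theta)$, with rows $f_j(\Theta)$. Subscripts that are sets denote submatrices. The *support* of $\Theta$ is the set of its nonzero rows. We call $\Theta$ *stationary* if

$$f_j(\Theta)=\psi(\|\theta_j\|)\frac{\theta_j}{\|\theta_j\|}\quad(\theta_j\ne0),\qquad \|f_j(\Theta)\|\le\psi(0)\quad(\theta_j=0).\tag{3}$$

Local minimizers and fixed points of group coordinate descent are stationary.

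Let $\mathcal T(\rho)$ be the set of matrices with support $A$ and $\min_{j\in A}\|\theta_j\|\ge\rho$. A rule *has the oracle properties at level $\rho$* if the following hold along every sequence $\Theta^*\in\mathcal T(\rho)$.

- **(O1)** With probability tending to one, every local minimizer of $Q$ has support $A$.
- **(O2)** Every measurable choice $\widehat\Theta$ of a local minimizer satisfies

$$\sqrt n\,b_n'(G_{AA}\otimes\Sigma^{-1})^{1/2}\operatorname{vec}\{(\widehat\Theta_A-\Theta_A^*)'\}\xrightarrow{d}N(0,1)\tag{4}$$

for every nonrandom sequence of unit vectors $b_n\in\mathbb R^{k_0p}$.

By the Cramér–Wold device, (4) is the form of asymptotic normality in [11, Theorem 3]. Requiring it of all local minimizers makes the guarantee independent of the starting value of an algorithm.

## 3 Thresholds for the signal strength

All quantities may depend on $n$, and $n\to\infty$. Put

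$$\gamma=\lambda_{\min}(G),\quad \sigma_+^2=\lambda_{\max}(\Sigma),\quad \sigma_-^2=\lambda_{\min}(\Sigma),\quad r=\operatorname{tr}(\Sigma)/\sigma_+^2.$$

We use the following conditions.

- **(A1)** The entries of $\mathcal E$ are independent $N(0,1)$ variables, and $r+\log k\to\infty$.
- **(A2)** $G_{jj}=1$ for all $j$, and $C_1\le\gamma\le\lambda_{\max}(G)\le C_2$ for constants $C_1,C_2>0$.
- **(A3)** $1\le k_0\le2k/3$.

Condition (A1) places no upper bound on $p$. When $k\to\infty$, it permits $p=1$ as well as strongly spiked covariance matrices. Condition (A2) is condition (D) of [11] with standardized columns. Condition (A3) ensures that a fixed proportion of the variables must be excluded.

Let $\widetilde\Theta$ be the least squares estimator with support restricted to $A$. Define

$$z_j=f_j(\widetilde\Theta),\qquad \hat z=\max_{j\notin A}\|z_j\|,\qquad \zeta=\mathrm E[\hat z],$$

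$$s=\left\{\frac{\operatorname{tr}(\Sigma)+\sigma_+^2\log k}{n}\right\}^{1/2},\qquad L=\frac12\log\frac{nk_0s^2}{\sigma_-^2}.$$

The noise level $\zeta$ depends only on $(X,A,\Sigma)$ and has the same order as $s$ (Lemma A.1). Also, $L\to\infty$.

We first record two elementary benchmarks (the proof is given in Appendix 2).

**Proposition 1.** *Suppose that (A1)–(A3) hold.*

1. *There is a nonrandom GEXP tuning such that, along every sequence $\Theta^*$ with support $A$, some local minimizer selects $A$ with probability tending to one and satisfies (4).*
2. *There is a constant $C$ such that the group MCP with $\psi(x)=(2\zeta-\gamma x/2)_+$ satisfies (O1) and (O2) whenever $\rho\ge Cs$.*

Thus the existence of one good local minimizer requires no lower bound on the signal. The second statement is a version of known results [7, 9, 14].

Below, $\varepsilon\in(0,1)$ is fixed and $\delta=\varepsilon/8$. Inequalities involving $\rho$ are assumed for all large $n$.

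### 3.1 Convex objective functions

The threshold for convex rules is $\zeta L/\gamma$ (the proof is given in Appendix 3).

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(i) If $\rho\le(1-\varepsilon)\zeta L/\gamma$, there is a sequence $\Theta^*\in\mathcal T(\rho)$ along which no choice of a stationary point of a convex rule both selects $A$ with probability tending to one and satisfies (4). The same holds for rowwise convex rules if $\rho\le(1-\varepsilon)\zeta L$.*

*(ii) If $\rho\ge(1+\varepsilon)\zeta L/\gamma$, the GEXP penalty with $a=(1+2\delta)\zeta/\gamma$ and $\lambda=(1+\delta)\zeta a$ is a convex rule with the oracle properties at level $\rho$.*

For bounded $k$, $\Sigma=I_p$ and $p\to\infty$, the threshold has order $\sqrt{p/n}\,\log p$. In this setting, the order required in [11] cannot be improved by any tuning method that keeps the objective function rowwise convex.

### 3.2 Arbitrary objective functions

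A nonconvex objective function may still have only good local minimizers. For a scale $\omega$, consider the GEXP tuning

$$a=\frac{(1+2\delta)\omega}{\log L},\qquad \lambda=\frac{a\omega L}{(\log L)^2}.\tag{5}$$

Here $\lambda a^{-2}\to\infty$, so even rowwise convexity fails. The next theorem shows how much this gains (the proof is given in Appendix 4).

**Theorem 2.** *Suppose that (A1)–(A3) hold.*

*(i) If $\rho\le(1-\varepsilon)\zeta L/\log L$, no rule has the oracle properties at level $\rho$.*

*(ii) If $\rho\ge(1+\varepsilon)\gamma^{-1}\zeta L/\log L$, the GEXP penalty with (5) and $\omega=\zeta/\gamma$ has the oracle properties at level $\rho$.*

The order $L/\log L$ comes from three requirements on $\psi$.

- If $\psi(0)$ is much larger than $\rho$, some local minimizer omits a true variable.
- If $\psi$ is already $o(s)$ below the noise level, some local minimizer retains an unnecessary variable.
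- Asymptotic normality forces $\psi$ to be $o(se^{-L})$ near $\rho$.

The first two limit the initial rate of decrease of $\log\psi$. Log-convexity prevents a faster decrease later.

The two bounds in Theorem 2 agree when $\gamma\to1$. With many responses, we can find the constant on every design. We add the following condition.

- **(A4)** $r/k\to\infty$.

Define

$$v=\max_{\emptyset\ne N\subseteq A^c}\ \min_{j\in N}\ \{(G_{A\cup N,A\cup N})^{-1}\}_{jj}\in[1,\gamma^{-1}].$$

This is the largest level of variance inflation that all the unnecessary variables of an overfitted model reach simultaneously. It determines the threshold (the proof is given in Appendix 5).

**Theorem 3.** *Suppose that (A1)–(A4) hold, and put $\omega=s\sqrt v$.*

*(i) If $\rho\le(1-\varepsilon)\omega L/\log L$, no rule has the oracle properties at level $\rho$.*

*(ii) If $\rho\ge(1+\varepsilon)\omega L/\log L$, the GEXP penalty with (5) has the oracle properties at level $\rho$.*

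In Theorems 1–3, part (ii) is proved for all stationary points. Other common members of $\mathcal P$ need a much stronger signal (the proof is given in Appendix 6).

**Corollary 1.** *Suppose that (A1)–(A3) hold. Fix $\Psi_0\in\mathcal P$ whose derivative satisfies $|\psi_0'(0+)|<\infty$ and $\psi_0(x)\asymp(1+x)^{-\nu}$ on $[0,\infty)$, where $\nu>0$. Some rule of the form $\lambda\Psi_0(\cdot/a)$ has the oracle properties at level $\rho$ if and only if*

$$\rho/(se^{L/\nu})\to\infty.$$

The logarithmic penalty has $\nu=1$. The SELO and SICA penalties have $\nu=2$.

### 3.3 Variable selection consistency alone

Bias in the selected rows can be removed by refitting. However, this bias also enters the residual scores of the other variables and can spoil the selection itself. Put $L_0=\frac12\log k_0$. Fix $j_0\notin A$, and consider the Gram matrix that equals $I_k$ except for

$$G_{j_0j}=G_{jj_0}=\frac1{\sqrt{k_0}\log k_0}\qquad(j\in A).\tag{6}$$

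Its eigenvalues lie within $1/\log k_0$ of one. This pattern is modeled on the examples of LASSO inconsistency in [17, 18]. The following theorem holds (the proof is given in Appendix 7).

**Theorem 4.** *Suppose that (A1)–(A3) hold and $k_0\to\infty$.*

*(i) For the design (6), no rule satisfies (O1) along all sequences in $\mathcal T(\rho)$ if $\rho\le(1-\varepsilon)\zeta L_0/\log L_0$. No rowwise convex rule does so if $\rho\le(1-\varepsilon)\zeta L_0$.*

*(ii) For every design, part (ii) of Theorems 1 and 2 remains true with $L_0$ in place of $L$, if only (O1) is required.*

Since $\gamma\to1$ for (6), both thresholds are exact on that design.

## 4 Examples

Assume (A1)–(A3), $\Sigma=I_p$ and $p/k\to\infty$. Let $\rho=\tau\sqrt p$ for a fixed $\tau>0$, which is the signal level of condition (B′) in [11]. Let $P_A$ be the projection onto the columns of $X_A$, and let $h$ be the largest diagonal entry of

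$$H=n^{-1}X_{A^c}'(I_n-P_A)X_{A^c}.$$

Lemma A.1 gives $s\sim\sqrt{p/n}$ and $\zeta\sim s\sqrt h$. Moreover, $e^{2L}\sim pk_0$ and $k_0\le n$. Substitution in section 3 gives Table 1. In the two GEXP rows, the oracle properties are attainable below $1-\varepsilon$ times the stated boundary and unattainable above $1+\varepsilon$ times it.

**Table 1: Number of responses compatible with (O1) and (O2)**

| Group penalty | Admissible growth |
|---|---|
| Logarithmic | $pk_0=o(n)$ |
| SELO, SICA | $pk_0=o(n^2)$ |
| GEXP, convex objective | $\log p$ up to $2\tau\gamma\sqrt{n/h}$ |
| GEXP, arbitrary tuning | $\log p$ up to $\tau\sqrt{n/v}\,\log n$ |
| MCP | No restriction |

For a concrete design, take $G_{ij}=0.5^{|i-j|}$, $A=\{1,\dots,k_0\}$ and $k\to\infty$. This is the correlation pattern used in the simulations of [11]. Then $\gamma\to1/3$ and $h\to1$. By the Markov property, the last variable in any set $N$ has variance inflation at most $4/3$, with equality for $N=\{k_0+1\}$. Hence $v=4/3$, and the thresholds of Theorems 1 and 3 are asymptotically

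$$\frac32\sqrt{\frac pn}\,\log(pk_0)\qquad\text{and}\qquad\sqrt{\frac p{3n}}\,\frac{\log(pk_0)}{\log\log(pk_0)}.$$

## 5 Conclusion

Under (A1)–(A3), penalties in $\mathcal P$ lose a factor of order $L$ in signal strength when the objective function is convex. Without convexity, they lose a factor of order $L/\log L$ if all local minimizers must have the oracle properties. The GEXP penalty attains both limits.

The attaining tuning parameters depend on $(X,A,\Sigma)$, and we have not studied their estimation. Without (A4), the constant in Theorem 2 is determined only within a factor $1/\gamma$. The lower bounds do not cover row-specific adaptive weights. Nor do they exclude a good global minimizer, or a good specially initialized algorithm, when rowwise convexity fails.

## Appendix 1: Preliminary lemmas

We write "w.h.p." for "with probability tending to one" and $\langle\cdot,\cdot\rangle$ for the trace inner product. Constants may depend on $C_1$, $C_2$ and other fixed parameters. Put

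$$\Xi=\mathcal E\Sigma^{1/2},\qquad R=\sqrt n\,s/\sigma_-,\qquad e_j=\tilde\theta_j-\theta_j^*,\qquad m=\max_{j\in A}\|e_j\|.$$

Then $R^2\ge r+\log k\to\infty$, $L=\log(\sqrt{k_0}R)$, and

$$\sqrt{k_0}\,se^{-L}=\sigma_-/\sqrt n=s/R=o(s).\tag{7}$$

We have $z_j=0$ for $j\in A$. With $\Delta=\Theta-\widetilde\Theta$,

$$F(\widetilde\Theta)-F(\Theta)=G\Delta.\tag{8}$$

The sets $\mathcal T(\rho)$ decrease with $\rho$. It therefore suffices to prove Theorems 1–4 with equality in the assumptions on $\rho$.

**Lemma A.1.** *We have $\zeta\asymp s$, $\hat z=\zeta+o_p(s)$, and $m\le Cs$ w.h.p. Under (A4), $s^2\sim\operatorname{tr}(\Sigma)/n$ and*

$$\|\Xi'y\|^2=\{1+o_p(1)\}ns^2\|y\|^2$$

*uniformly over the column space of $X$.*

*Proof.* For $i,j\notin A$, $\operatorname{Cov}(z_i,z_j)=H_{ij}\Sigma/n$, and $H$ has eigenvalues in $[C_1,C_2]$. For $j\in A$, $e_j\sim N(0,(G_{AA}^{-1})_{jj}\Sigma/n)$. The norms of these vectors, and their maxima, are $O(\sigma_+/\sqrt n)$-Lipschitz functions of $\mathcal E$. Also, $\sigma_+/\sqrt n=o(s)$. Gaussian concentration [1] and a union bound give the upper bounds and the concentration of $\hat z$.

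The equivalence of Gaussian moments gives $\zeta\ge c\{\operatorname{tr}(\Sigma)/n\}^{1/2}$. The components of the $z_j$ along a leading eigenvector of $\Sigma$ have increments of variance at least $2C_1\sigma_+^2/n$. Sudakov's inequality [1] thus gives $\zeta\ge c\sigma_+\{\log(k-k_0)/n\}^{1/2}$. By (A3), these two bounds imply $\zeta\ge c's$.

For a fixed unit vector $y$, [8, Lemma 1] gives

$$P\left(\big|\|\Xi'y\|^2-\operatorname{tr}(\Sigma)\big|>2\operatorname{tr}(\Sigma)\{\sqrt{x/r}+x/r\}\right)\le2e^{-x}.$$

Take $x=\sqrt{rk}$, so that $x/k\to\infty$ and $x/r\to0$. Apply a union bound over a $1/4$-net of the unit sphere of the column space with at most $9^k$ points. The supremum of the absolute value of a quadratic form is at most twice its maximum on this net. ∎

**Lemma A.2.** *Suppose that (A4) holds. For a set $S$ and a diagonal matrix $D\succeq0$, define $K_S=n^{-1}(G_{SS}+D)^{-1}X_S'\Xi$, $K_{S^c}=0$ and $J=n^{-1}X'(\Xi-XK)$. Uniformly in $S$ and $D$, all rows of $J$ have norm at most $\{1+o_p(1)\}s$, and*

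$$\frac{1-o_p(1)}{1+\lambda_{\max}(D)/\gamma}\le\frac{\|K_j\|}{s\sqrt{(G_{SS}^{-1})_{jj}}}\le1+o_p(1)\qquad(j\in S).$$

*Proof.* By Lemma A.1, $\|K_j\|^2$ is $\{1+o_p(1)\}s^2$ times the $j$-th diagonal entry of

$$(G_{SS}+D)^{-1}G_{SS}(G_{SS}+D)^{-1}.$$

Put $c=1+\lambda_{\max}(D)/\gamma$. Since $G_{SS}\preceq G_{SS}+D\preceq cG_{SS}$, the displayed matrix lies between $c^{-2}G_{SS}^{-1}$ and $G_{SS}^{-1}$.

Next, $J_j=\Xi'y/n$, where $y$ is the image of the $j$-th column of $X$ under the contraction $I_n-X_S(X_S'X_S+nD)^{-1}X_S'$. This vector lies in the column space of $X$ and has norm at most $\sqrt n$. ∎

The next three lemmas need only that $\psi$ is continuous, nonnegative and nonincreasing.

**Lemma A.3.** *Suppose that $\Theta$ locally minimizes $Q$ on the subspace where the rows outside $S$ vanish. If $\|f_j(\Theta)\|<\psi(0)$ for all $j\notin S$, then $\Theta$ is a local minimizer of $Q$.*

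*Proof.* For $\Theta^\circ$ in the subspace and $W$ supported on $S^c$,

$$Q(\Theta^\circ+W)-Q(\Theta^\circ)\ge\sum_{j\notin S}\{\psi(\|W_j\|)-\|f_j(\Theta^\circ)\|\}\|W_j\|.$$

The right side is nonnegative for $(\Theta^\circ,W)$ near $(\Theta,0)$. ∎

**Lemma A.4.** *Let $0<\kappa<\gamma$, $0<\delta<1/2$ and $\Theta^*\in\mathcal T(\rho)$. Suppose that $m\le\delta\rho$ and $\psi(0)\le\kappa\delta\rho$. Let $\Theta$ be stationary, with $\psi(\|\theta_j\|)+\kappa\|\theta_j\|\ge\hat z$ for every nonzero row outside $A$. Then*

$$\|\Theta-\widetilde\Theta\|\le\frac{\sqrt{k_0}\,b}{\gamma-\kappa},\qquad b=\psi((1-2\delta)\rho).$$

*Proof.* We use the usual basic inequality for stationary points, as in [9]. By (8),

$$\gamma\|\Delta\|^2\le\sum_j\langle\Delta_j,z_j-f_j(\Theta)\rangle.$$

A term with $j\notin A$ is at most $\kappa\|\Delta_j\|^2$ by (3) and the assumption. A term with $j\in A$ is at most $\psi(\|\theta_j\|)\|\Delta_j\|$. This is at most $\kappa\|\Delta_j\|^2$ if $\|\Delta_j\|\ge\delta\rho$. Otherwise $\|\theta_j\|\ge(1-2\delta)\rho$, and the term is at most $b\|\Delta_j\|$. Summing gives $(\gamma-\kappa)\|\Delta\|^2\le\sqrt{k_0}\,b\|\Delta\|$. ∎

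**Lemma A.5.** *Fix $\delta\in(0,1/2)$ and $c>0$, and put $\kappa=\gamma/(1+\delta/2)$. Suppose that a nonrandom $\psi$ satisfies*

$$s+\psi(0)=o(\rho),\qquad \inf_{x\ge0}\{\psi(x)+\kappa x\}\ge(1+c)\zeta,\qquad \sqrt{k_0}\,b=o(s).$$

*Then w.h.p. every stationary point has support $A$. If also $b=o(se^{-L})$, every measurable choice of a stationary point satisfies (4).*

*Proof.* Lemmas A.1 and A.4 give $\|\Delta\|=O(\sqrt{k_0}\,b)=o(s)$ w.h.p., simultaneously for all stationary points. Thus no row in $A$ vanishes. A nonzero row outside $A$ would give

$$(1+c)\zeta-\kappa\|\Delta\|\le\psi(\|\theta_j\|)=\|f_j(\Theta)\|\le\hat z+C_2\|\Delta\|,$$

which fails w.h.p.

The statistic in (4) is exactly standard normal at $\widetilde\Theta$. Replacing $\widetilde\Theta$ by $\Theta$ changes it by at most $\sqrt{nC_2}\|\Delta\|/\sigma_-$. By (7), this tends to zero if $b=o(se^{-L})$. ∎

## Appendix 2: Proof of Proposition 1

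Put $x_n=\sigma_-/(nk_0)$. For $j\in A$, each coordinate of $\tilde\theta_j$ is normal with variance at least $\sigma_-^2/n$. Hence

$$P\Big(\min_{j\in A}\|\tilde\theta_j\|\le2x_n\Big)\le2/\sqrt n.$$

Set $\lambda/a=2\zeta$, and take $a$ so small that $\sqrt{k_0}\,\psi(x_n)<\gamma x_n/2$. W.h.p., every $\Theta$ supported on $A$ with $\|\Theta-\widetilde\Theta\|=x_n$ satisfies

$$Q(\Theta)-Q(\widetilde\Theta)\ge\gamma x_n^2/2-\sqrt{k_0}\,\psi(x_n)x_n>0.$$

There is therefore a restricted local minimizer within distance $x_n=o(\sigma_-/\sqrt n)$ of $\widetilde\Theta$. Its residual scores outside $A$ are at most $\hat z+C_2x_n<2\zeta$ w.h.p. Lemma A.3 proves the first statement.

For the second, apply Lemma A.4 with $\kappa=\gamma/2$ and $\delta=1/4$. For large $C$, its assumptions hold w.h.p. and $b=0$. Every stationary point then equals $\widetilde\Theta$. ∎

## Appendix 3: Proof of Theorem 1

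**Part (ii).** We have

$$\lambda a^{-2}=\gamma\frac{1+\delta}{1+2\delta}\le\frac{\gamma}{1+\delta/2}=\kappa<\gamma.$$

The condition $\lambda a^{-2}<\gamma$ makes $Q$ strictly convex [11, Proposition 1]. Also, $\psi(x)+\kappa x\ge\psi(0)=(1+\delta)\zeta$ and $s+\psi(0)=o(\rho)$. Since $(1-2\delta)(1+\varepsilon)>1+2\delta$,

$$b=\psi(0)\exp\left\{-\frac{(1-2\delta)(1+\varepsilon)}{1+2\delta}L\right\}=o(se^{-L}).\tag{9}$$

Lemma A.5 applies.

**Part (i).** All our lower bounds use the sequence

$$\theta_j^*=\rho u\quad(j\in A),\qquad \Sigma u=\sigma_-^2u,\quad\|u\|=1.\tag{10}$$

The bias term below is familiar from [5, 6]. We show that it has a fixed sign along (10), so that data-dependent tuning cannot cancel it.

**Lemma A.6.** *Assume (10) and $\rho/s\to\infty$. Suppose that a stationary point $\widehat\Theta$ of a rule has support $A$ w.h.p. and satisfies (4). Then there is a random $j_*\in A$ such that $x_*=\|\hat\theta_{j_*}\|$ satisfies*

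$$\psi(x_*)=o_p(se^{-L}),\qquad x_*=\rho+O_p(s/R+s^2/\rho).$$

*Proof.* Work on the event that the support is $A$. Put $F_A=F(\widehat\Theta)_A=-G_{AA}\Delta_A$ and $g_j=\psi(\|\hat\theta_j\|)$. With $c=C_1/C_2\le1$,

$$\langle G_{AA}\Delta_A,\Delta_A\rangle\ge c\|F_A\|\|\Delta\|\ge c\sum_{j\in A}g_j\|\Delta_j\|.$$

Consequently,

$$\langle F_A,\widetilde\Theta_A\rangle=\sum_{j\in A}g_j\|\hat\theta_j\|+\langle G_{AA}\Delta_A,\Delta_A\rangle\ge c\sum_{j\in A}g_j\|\tilde\theta_j\|.$$

Since $m=o_p(\rho)$, w.h.p.

$$\rho\,\mathbf 1'F_Au=\langle F_A,\Theta_A^*\rangle\ge\{c(\rho-m)-m\}\sum_{j\in A}g_j\ge\frac{c\rho}2\sum_{j\in A}g_j.$$

The statistic

$$T(\Theta)=\frac{\sqrt n\,\mathbf 1'G_{AA}(\Theta_A-\Theta_A^*)u}{\sigma_-(\mathbf 1'G_{AA}\mathbf 1)^{1/2}}$$

has the form (4), with $b_n$ proportional to $G_{AA}^{1/2}\mathbf 1\otimes u$. The preceding bound shows that w.h.p.

$$T(\widetilde\Theta)-T(\widehat\Theta)\ge\frac{c'\sqrt n}{\sigma_-\sqrt{k_0}}\sum_{j\in A}g_j\ge0.$$

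Both statistics converge in law to $N(0,1)$. Thus the bounded variable $\arctan T(\widetilde\Theta)-\arctan T(\widehat\Theta)$ has mean tending to zero and is nonnegative w.h.p. It converges to zero in probability. By tightness, so does $T(\widetilde\Theta)-T(\widehat\Theta)$.

By (7), the average $\bar g$ of the $g_j$ is therefore $o_p(se^{-L})$. The average of $\|\Delta_j\|$ over $A$ is at most

$$\|\Delta\|/\sqrt{k_0}\le\sqrt{k_0}\,\bar g/\gamma=o_p(s/R).$$

The average of $|u'e_j|$ is $O_p(s/R)$. Choose $j_*$ at which all three quantities are at most four times their averages. The result follows from

$$\rho+u'e_j\le\|\tilde\theta_j\|\le\rho+u'e_j+m^2/(2\rho).\qquad∎$$

**Lemma A.7.** *In Lemma A.6, suppose also that $sL/\log L=O(\rho)$ and $\rho=O(sL)$. Then w.h.p. the inequality $\psi(0)\le2\rho$ implies*

$$\psi(x)\le2\rho\,e^{-(L-1)x/\rho}\qquad(0\le x\le\rho),\tag{11}$$

$$\psi(\|\tilde\theta_j+w\|)\le\beta_j+\eta_n\|w\|\qquad(j\in A,\ \|w\|\le\rho/4),\tag{12}$$

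*where $\sum_{j\in A}\beta_j^2=o_p(s^2)$ and $\eta_n\to0$.*

*Proof.* Put $q=\rho/L$, so that $s/q=O(\log L)$. Since $L\le R^2$ eventually, $s/R=o(q)$. Also $s^2/\rho=o(q)$. Lemma A.6 and monotonicity give $\psi(\rho+q)\le se^{-L}$ w.h.p.

For $0\le x\le\rho+q$, log-convexity now gives

$$\psi(x)\le(2\rho)^{1-x/(\rho+q)}(se^{-L})^{x/(\rho+q)}.$$

This implies (11). Since $2\rho/s\le e^L$ eventually, it also implies

$$\psi(x)\le se^{-L}\exp\{2(\rho+q-x)_+/q\}\qquad(x\ge0).$$

For $\|w\|\le q$, the left side of (12) is thus at most

$$\beta_j=se^{-L}\exp(4+2|u'e_j|/q).$$

The standard deviation of $u'e_j$ is $O(s/R)=o(q)$, so $\mathrm E[\sum_j\beta_j^2]=O(s^2/R^2)$.

For $q<\|w\|\le\rho/4$, we have $\|\tilde\theta_j+w\|\ge\rho/2$ w.h.p. Then (11) gives (12) with $\eta_n=2Le^{-(L-1)/2}$. ∎

Below, a reference to (12) includes the stated orders of $\beta_j$ and $\eta_n$.

**Lemma A.8.** *Let $\rho/s\to\infty$ and fix $M$. On the event that (12) holds and $\psi(0)\le Ms$, every stationary point with support $A$ satisfies*

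$$\max_{j\notin A}\|f_j(\Theta)\|=\zeta+o_p(s).$$

*Proof.* On this event, (12) extends to all $w$ after $\eta_n$ is replaced by $\eta_n'=\eta_n+4Ms/\rho\to0$. Hence

$$\gamma\|\Delta\|\le\|F(\Theta)_A\|\le\Big(\sum_j\beta_j^2\Big)^{1/2}+\eta_n'\|\Delta\|.$$

Thus $\|\Delta\|=o_p(s)$. Apply (8) and Lemma A.1. ∎

We now prove part (i). Put $\kappa_0=\gamma$ for convex rules and $\kappa_0=1$ for rowwise convex rules, so that $\rho=(1-\varepsilon)\zeta L/\kappa_0$. Suppose that a stationary point has both properties along (10).

Choose $M$ with $Ms\ge\zeta$. Either $\psi(0)>Ms$, or Lemmas A.7 and A.8 apply. By (3), in both cases

$$\psi(0)\ge\zeta-o_p(s).$$

Restrict $Q$ to matrices $yu'$ with $y\in(0,\infty)^k$. The Hessian at $y=x\mathbf 1$ is $G+\psi'(x)I_k$. The assumed convexity therefore gives $\psi'(x)\ge-\kappa_0$ for all $x>0$. Since $\psi'/\psi$ is nondecreasing, letting $x\downarrow0$ yields $\psi'/\psi\ge-\kappa_0/\psi(0)$ everywhere. It follows that w.h.p.

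$$\psi(x_*)\ge\psi(0)e^{-\kappa_0x_*/\psi(0)}\ge\frac\zeta2\exp[-\{1-\varepsilon+o_p(1)\}L].$$

This contradicts Lemma A.6. ∎

## Appendix 4: Proof of Theorem 2

**Part (ii).** For any $\omega\asymp s$ and $\rho=(1+\varepsilon)\omega L/\log L$, the tuning (5) satisfies $s+\psi(0)=o(\rho)$ and (9). Moreover,

$$\frac{\psi((1+\delta)\omega)}{\omega}=\frac{L^{\delta/(1+2\delta)}}{(\log L)^2}\to\infty.\tag{13}$$

Now take $\omega=\zeta/\gamma$. For $x\le(1+\delta)\omega$, (13) gives $\psi(x)\ge2\zeta$ eventually. For larger $x$, we have $\kappa x\ge\zeta(1+\delta)/(1+\delta/2)$. Lemma A.5 applies.

**Part (i).** We need two constructions of unwanted local minimizers.

**Lemma A.9.** *Let $\widehat\Theta$ be a global minimizer with $x=\|\hat\theta_j\|>0$. If $\psi(0)>x+2\psi(x)$, some local minimizer has $j$-th row zero.*

*Proof.* Let $\Theta^\circ$ minimize $Q$ subject to $\theta_j=0$, and put $y=\|f_j(\Theta^\circ)\|$. Deleting row $j$ of $\widehat\Theta$ changes $Q$ by $x^2/2+x\psi(x)-\Psi(x)$. Replacing row $j$ of $\Theta^\circ$ by $f_j(\Theta^\circ)$ changes $Q$ by $-y^2/2+\Psi(y)$. Therefore

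$$y^2/2-\Psi(y)\le Q(\Theta^\circ)-Q(\widehat\Theta)\le x^2/2+x\psi(x)-\Psi(x).$$

Concavity gives $\Psi(y)\le\Psi(x)+\psi(x)(y-x)$, and hence $y^2\le x^2+2y\psi(x)$. Thus $y\le x+2\psi(x)<\psi(0)$, and Lemma A.3 applies. ∎

**Lemma A.10.** *Assume (10) and $\rho/s\to\infty$. Suppose that a rule satisfies (12) w.h.p. and $\psi(x_1)=o_p(s)$, where $x_1=(1-\varepsilon/2)\omega$ and one of the following holds:*

*(a) $\omega=\zeta$;*

*(b) (A4) holds, $\omega=s\sqrt v$, and $\sqrt{k_0}\,\psi(3\rho/4)=o_p(s)$.*

*Then (O1) fails.*

*Proof.* Suppose that (O1) holds.

*Step 1: $\psi(0)/s\to\infty$ in probability.* Fix $M$ and consider the event $\psi(0)\le Ms$. A global minimizer has support $A$ w.h.p. By Lemma A.8, its largest residual score outside $A$ has norm $y=\zeta+o_p(s)$. Inserting that score as the corresponding row cannot lower $Q$, so $\Psi(y)\ge y^2/2$.

Put $\xi=\psi(x_1)/(Ms)=o_p(1)$. Log-convexity and monotonicity give $\psi(x)\le Ms\,\xi^{\min(x/x_1,1)}$. Hence

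$$\Psi(y)\le Ms\{x_1/\log(1/\xi)+y\xi\}=o_p(s^2).$$

These bounds are incompatible, so $P(\psi(0)\le Ms)\to0$.

*Step 2: a family of overfitted matrices.* In case (a), let $N$ consist of one index attaining $\hat z$. In case (b), let $N$ attain the maximum defining $v$. Put $S=A\cup N$, and fix a small constant $\mu>0$.

Consider the pairs $(D,B)$ in which

- $D$ is diagonal and indexed by $S$, with entries in $[0,\mu]$ on $N$ and zero on $A$;
- $B$ has rows indexed by $S$, vanishes on $N$, and satisfies $\|B\|\le\mu s$.

These pairs form a compact convex set. Define $\Theta=\Theta(D,B)$ by

$$\Theta_S=(G_{SS}+D)^{-1}(n^{-1}X_S'Y-B),\qquad\Theta_{S^c}=0.$$

We claim that for sufficiently small $\mu$, w.h.p. and uniformly in $(D,B)$,

$$\begin{gathered}\min_{j\in N}\|\theta_j\|\ge(1-\varepsilon/4)\omega,\qquad\min_{j\in A}\|\theta_j\|\ge3\rho/4,\\ \sum_{j\in A}\psi(\|\theta_j\|)^2=o_p(s^2),\qquad\max_j\|f_j(\Theta)\|\le Cs.\end{gathered}\tag{14}$$

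In case (a), write $N=\{j\}$. We have $(G_{SS}+D)\Delta_S=F(\widetilde\Theta)_S-B$, and the only nonzero row of $F(\widetilde\Theta)_S$ is $z_j$. Since $\{(G_{SS}+D)^{-1}\}_{jj}\ge1/(1+\mu)$,

$$\|\Delta\|\le\frac{\hat z+\mu s}\gamma,\qquad\|\theta_j\|\ge\frac{\hat z}{1+\mu}-\frac{\mu s}\gamma.$$

Now (14) follows from Lemma A.1, (8) and (12).

In case (b), use the matrices $K$ and $J$ of Lemma A.2. Since $D\Theta_S^*=0$, we have

$$\Theta=\Theta^*+K-W,\qquad F(\Theta)=J+GW,$$

where $W_S=(G_{SS}+D)^{-1}B$, $W_{S^c}=0$ and $\|W\|\le\mu s/\gamma$. Then (14) follows from Lemma A.2, the choice of $N$, and the assumption on $\psi(3\rho/4)$.

*Step 3: a local minimizer in the family.* Map $(D,B)$ to the pair whose entries are

$$\psi(\|\theta_j\|)/\|\theta_j\|\quad(j\in N),\qquad\psi(\|\theta_j\|)\theta_j/\|\theta_j\|\quad(j\in A),$$

respectively. By (14) and $\psi(x_1)=o_p(s)$, this is w.h.p. a continuous map of the set of pairs into itself. Brouwer's theorem gives a fixed point. Since $F(\Theta)_S=D\Theta_S+B$, the resulting $\Theta$ satisfies (3) on $S$.

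A log-convex function is convex. Thus for $x\ge(1-\varepsilon/4)\omega$,

$$|\psi'(x)|\le\psi(x_1)/(x-x_1)=o_p(1).$$

The Hessian of $\theta\mapsto\Psi(\|\theta\|)$ has radial eigenvalue $\psi'(\|\theta\|)$, and its other eigenvalues are positive. The Hessian of $Q$ restricted to $S$ is therefore at least $\{\gamma-o_p(1)\}I$ at $\Theta$.

By Step 1 and (14), all residual scores are smaller than $\psi(0)$ w.h.p. Lemma A.3 makes $\Theta$ a local minimizer with support $S\ne A$, contradicting (O1). ∎

To prove part (i), let $\omega=\zeta$ and $\rho=(1-\varepsilon)\omega L/\log L$. Suppose that a rule has the oracle properties. Apply Lemma A.6 to a measurable global minimizer along (10). By (O1) and Lemma A.9, w.h.p.

$$\psi(0)\le x_*+2\psi(x_*)\le2\rho.$$

Thus (11) and (12) hold w.h.p. For large $n$,

$$\frac{(L-1)x_1}\rho=\left(1-\frac1L\right)\frac{1-\varepsilon/2}{1-\varepsilon}\log L\ge\log L.$$

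Consequently, $\psi(x_1)\le2\rho/L=o(s)$ w.h.p. Lemma A.10(a) gives a contradiction. ∎

## Appendix 5: Proof of Theorem 3

**Part (i).** The last argument of Appendix 4, with $\omega=s\sqrt v$, again gives (11), (12) and $\psi(x_1)=o_p(s)$. Under (A4), $R^2\ge r\ge k_0$ eventually, so $\sqrt{k_0}\le e^{L/2}$. By (11),

$$\sqrt{k_0}\,\psi(3\rho/4)=O_p(sLe^{-L/4})=o_p(s).$$

Lemma A.10(b) gives the contradiction.

**Part (ii).** We have $s+\psi(0)=o(\rho)$, (9) and (13). The following statements hold w.h.p., simultaneously for all stationary points $\Theta$.

Let $S$ be the support of $\Theta$, and let $D$ have diagonal entries $d_j=\psi(\|\theta_j\|)/\|\theta_j\|$ for $j\in S$. Define $K$ and $J$ as in Lemma A.2, and put $W=\Theta-\Theta^*-K$. Then $GW=J-F(\Theta)$. Since $J_S=DK_S$,

$$(GW)_j=-d_j(\theta_j-K_j)\qquad(j\in S).$$

We bound $\langle W,GW\rangle$ row by row.

- If $j\notin A\cup S$, then $W_j=0$.
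- If $j\in S\setminus A$, then $\langle W_j,(GW)_j\rangle=-d_j\|W_j\|^2\le0$.
- If $j\in A$ and $\|W_j\|\ge\delta\rho$, then $\|(GW)_j\|\le2s+\psi(0)\le\gamma\|W_j\|/2$.
- If $j\in A$ and $\|W_j\|<\delta\rho$, then $\|\theta_j\|\ge(1-2\delta)\rho\ge\|K_j\|$. Hence $j\in S$ and $\|(GW)_j\|\le2b$.

Summing gives $\|W\|\le4\sqrt{k_0}\,b/\gamma=o(s)$. In particular, $A\subseteq S$.

If $S\ne A$, the definition of $v$ provides $j\in S\setminus A$ with $(G_{SS}^{-1})_{jj}\le v$. By Lemma A.2,

$$\|\theta_j\|\le\|K_j\|+\|W\|\le(1+\delta)\omega.$$

Then (13) contradicts

$$\psi(\|\theta_j\|)=\|f_j(\Theta)\|\le\|J_j\|+C_2\|W\|\le2s.$$

Hence $S=A$. Lemma A.4, (7) and (9) now give $\|\Theta-\widetilde\Theta\|=o(\sigma_-/\sqrt n)$. This implies (4), as in Lemma A.5. ∎

## Appendix 6: Proof of Corollary 1

Suppose that $\rho/(se^{L/\nu})\to\infty$. Fix $\delta=1/8$ and $\kappa=\gamma/(1+\delta/2)$. Choose $(\lambda,a)$ so that $\psi(0)=2\zeta$ and $\psi'(0+)=-\kappa$. Then $a\asymp s$. Convexity of $\psi$ gives $\psi(x)+\kappa x\ge2\zeta$, and

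$$b=O(s(s/\rho)^\nu)=o(se^{-L}).$$

Lemma A.5 applies.

Conversely, if the ratio does not diverge, we may pass to a subsequence and enlarge $\rho$ to $Mse^{L/\nu}$ for a constant $M$. Suppose that a rule has the oracle properties, and apply Lemma A.6. Uniformly in $(\lambda,a)$,

$$\psi(x)\le C(x_*/x)^\nu\psi(x_*)\qquad(0<x\le x_*).$$

It follows that $\psi(\rho/2)=o_p(se^{-L})$ and $\psi(3\zeta/4)=o_p(s)$. Thus (12) holds w.h.p. with $\beta_j=\psi(\rho/2)$ and $\eta_n=0$. Lemma A.10(a), with $\varepsilon=1/2$, gives a contradiction. ∎

## Appendix 7: Proof of Theorem 4

**Part (ii).** Replace $L$ by $L_0$ in the proofs of Theorems 1(ii) and 2(ii). Then (9) becomes $\sqrt{k_0}\,b=o(s)$, which is what the first assertion of Lemma A.5 requires.

**Part (i).** Assume (O1) along (10), and let $\widehat\Theta$ be a global minimizer. For the design (6), the $z_j$ with $j\notin A$ are independent. They are identically distributed, except that $z_{j_0}$ is scaled by a factor less than one. Since $k-k_0\to\infty$, w.h.p. $\hat z$ is attained at an index $j_1\ne j_0$. Column $j_1$ is orthogonal to all others, so (3) gives $\psi(0)\ge\hat z$.

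Put $\bar x=\rho+m=\{1+o_p(1)\}\rho$. Since $G_{AA}=I$, for $j\in A$ the vectors $\hat\theta_j$ and $f_j(\widehat\Theta)$ have the direction of $\tilde\theta_j$, and

$$\|\hat\theta_j\|+\psi(\|\hat\theta_j\|)=\|\tilde\theta_j\|\le\bar x.\tag{15}$$

Hence $u'f_j(\widehat\Theta)\ge\psi(\bar x)/2$ for all $j\in A$ w.h.p. By (8),

$$f_{j_0}(\widehat\Theta)=z_{j_0}+\frac1{\sqrt{k_0}\log k_0}\sum_{j\in A}f_j(\widehat\Theta).$$

Both $\|f_{j_0}(\widehat\Theta)\|$ and $\|z_{j_0}\|$ are at most $\psi(0)$. Therefore

$$\frac{\psi(\bar x)}{\psi(0)}\le\frac{4\log k_0}{\sqrt{k_0}}=e^{-\{1-o(1)\}L_0}.\tag{16}$$

This is a necessary counterpart of the slope-ratio condition in [10].

For a rowwise convex rule, Appendix 3 gives $\psi(\bar x)/\psi(0)\ge e^{-\bar x/\psi(0)}\ge e^{-\bar x/\hat z}$. This contradicts (16) when $\rho=(1-\varepsilon)\zeta L_0$.

For an arbitrary rule, let $\rho=(1-\varepsilon)\zeta L_0/\log L_0$. By (O1), Lemma A.9 and (15), $\psi(0)\le2\bar x$ w.h.p. At $x_1=(1-\varepsilon/2)\zeta$, log-convexity and (16) give

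$$\psi(x_1)\le2\bar x\exp[-\{1-o(1)\}L_0x_1/\bar x]\le2\bar x/L_0=o_p(s).$$

Row $j_1$ enters $Q$ only through the separate term $\frac12\|\theta-z_{j_1}\|^2+\Psi(\|\theta\|)$. On each sphere centered at zero, this term is minimized in the direction of $z_{j_1}$. Along that direction, its derivative at radius $x_1$ is

$$x_1-\hat z+\psi(x_1)<0$$

w.h.p. Its minimum over $\{\|\theta\|\ge x_1\}$ is therefore attained in the interior. Inserting this minimizer as row $j_1$ of $\widehat\Theta$ gives a local minimizer of $Q$ with support different from $A$. This contradicts (O1). ∎
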